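# Confidence Bands for Conditional Survival Functions via Kernel Quantile Regression without a Censoring Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel quantile regression gives a flexible estimator of the conditional survival function. Its censored version relies on a model for the censoring time, and how to attach a confidence band to it was left open. We study a sequential kernel estimator that needs no such model, and construct a band from a fixed number of half-sample refits. The band has asymptotically exact coverage, simultaneously over an interior range of times. We assume conditionally independent censoring, hazards that are bounded and Lipschitz in time, an event hazard bounded away from zero, and deterministic undersmoothed tuning. The censoring hazard may depend arbitrarily on the covariates. Suppose the kernel has effective dimension $r$ and ridge regression variance of order $r/n$. Then, for a new subject drawn from the population, the only growth restriction on $r$ is $r\log^{12}n=o(n)$. Over periodic Sobolev classes of any positive smoothness, the width attains the usual nonparametric rate up to a logarithmic factor. Under stronger growth conditions, coverage holds simultaneously at polynomially many prespecified covariate values.

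*Key words and phrases:* Bahadur representation; Censored kernel quantile regression; Conditional survival function; Confidence band; Effective dimension.

## 1 Introduction

A survival curve is usually reported with a measure of its uncertainty. For a homogeneous sample, the band of Hall and Wellner (1980) serves this purpose. With a $d$-dimensional covariate $X$, the target is the conditional survival function (CSF) $S(t|x)=P(T>t|X=x)$. Inference is classical under the proportional hazards model (Cox (1972)) and, for small $d$, by local smoothing (Dabrowska (1987)). Musta and Patilea (2026) recently gave anytime-valid bands for streaming data.

Shin, Zhang and Wu (2017) proposed estimating the conditional quantiles in a reproducing kernel Hilbert space (RKHS) and inverting them. Indexing the quantile level by the cumulative hazard $u$, the model is

$$P\{T\le q_u(x)\mid X=x\}=1-e^{-u}.\tag{1}$$

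Their censored kernel quantile regression (CKQR) assumes neither linearity nor proportional hazards for $T$, and it can be computed with many covariates. Two difficulties remain. First, its inverse probability weights require a uniformly consistent estimate of the CSF of the censoring time. This is as hard to obtain as $S$ itself, and those authors use a Cox model for it. Second, they leave open the variability of the estimated survival probability and the construction of a confidence band.

For linear quantiles in fixed dimension, Portnoy (2003) and Peng and Huang (2008) avoid a censoring model by fitting the levels in increasing order. He, Pan, Tan and Zhou (2022) extend a smoothed version to sub-Gaussian covariates, with normal approximation when $d$ grows like a power of $n$ below $1/2$. Fei, Zheng, Hong and Li (2023) treat coefficients of sparse linear models. Without censoring, Chao, Volgushev and Cheng (2017) and Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019) study series estimators of the quantile process. For general bases they need the number of terms to be a small power of $n$. Cattaneo, Feng and Shigida (2024) obtain weaker conditions for locally supported bases, and Singh and Vijaykumar (2023) give bands for kernel ridge regression. To our knowledge, no band is available for censored quantile regression in an RKHS.

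In this article we address both difficulties. We replace the weights of the CKQR by the martingale equation of Peng and Huang (2008), discretized by the midpoint rule. For the resulting estimator we prove a Bahadur representation and the validity of a half-sample band. The kernel and the covariate distribution enter the stochastic error only through two quantities from ordinary ridge regression. No localization of the kernel or sub-Gaussianity of its features is needed.

The effective dimension may be as large as $n$ divided by a power of $\log n$. In that range the guarantee holds for all covariate values outside a set of vanishing probability, which is weaker than the uniform guarantees in several of the papers above. The usual proofs first establish consistency in the supremum norm, and that step is not available here. We use instead two-sided bounds on the empirical curvature of the check loss that hold even for sharply peaked functions.

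Section 2 defines the estimator. Section 3 gives the band and the main theorems, and Section 4 applies them to specific kernels. Section 5 discusses limitations. All proofs are in the supplementary materials that follow it.

## 2 Sequential Censored Kernel Quantile Regression

Scale time so that the window of analysis is $[0,1]$, and let $C$ be the censoring time. Put $Y=\min(T,C)$ if this is at most one, and $Y=\infty$ otherwise. Put $\delta=1\{T\le\min(C,1)\}$. We observe independent copies $(X_i,Y_i,\delta_i)$, $i=1,\dots,n$.

Let $K$ be a bounded measurable kernel with separable RKHS $\mathcal H_K$, and let $\mathcal F=\mathbb R\oplus\mathcal H_K$. For $f\in\mathcal F$, $\|f\|_K$ is the norm of its $\mathcal H_K$ component, so the intercept is not penalized.

Suppose that $T\perp C\mid X$ and that $T$ has a positive hazard. Given $X$, and as long as $q_u(X)\le 1$,

$$M(u)=\delta\,1\{Y\le q_u(X)\}-\int_0^u1\{Y>q_s(X)\}\,ds\tag{2}$$

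is the time-changed counting process martingale (Fleming and Harrington (1991)). It has mean zero whatever the law of $C$, and

$$E\{M(u)M(u')\mid X\}=\int_0^{u\wedge u'}P\{Y>q_s(X)\mid X\}\,ds.\tag{3}$$

Fix an upper level $\bar u$ and a step $\Delta$. Let $u_k=k\Delta$ for $k=0,\dots,N=\lfloor\bar u/\Delta\rfloor$. Start from $\hat f_0=0$, $a_{i0}=0$ and $a_{i1}=\Delta$. For $k=1,\dots,N$, let $\hat f_k$ be any measurable minimizer over $\mathcal F$ of

$$\sum_{i=1}^n\omega_i\Big[\delta_i\{f(X_i)-Y_i\}_+-a_{ik}f(X_i)+\tfrac12\operatorname{dist}^2\{f(X_i),[0,1]\}\Big]+\frac\lambda2\|f\|_K^2,\tag{4}$$

and then set

$$a_{i,k+1}=a_{i,k-1}+2\Delta\,1\{Y_i>\hat f_k(X_i)\}.\tag{5}$$

For the estimator itself, $\omega_i=1$.

For an uncensored subject, the first two terms in (4) are, up to a constant, the check loss at the individual level $a_{ik}$. The third term vanishes for fitted values inside the window and guarantees that a minimizer exists. Each step is a convex quadratic program. The update (5) is the midpoint rule for the integral in (2). Its second-order accuracy lets $\Delta$ be much larger than the statistical error, which the proofs rely on.

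## 3 Survival Function Estimation

### 3.1 Estimator and Confidence Band

Let $\hat q(u,x)$ interpolate the points $(u_k,\hat f_k(x))$ linearly. For $t\ge0$, define

$$\hat S(t|x)=\exp\big[-\sup\{u\le u_N:\hat q(u,x)\le t\}\big].$$

This function is nonincreasing in $t$ even when the fitted quantiles cross.

Fix $0<u_L<u_U<\bar u$ and integers $1\le m\le B$. The band is reported on

$$I(x)=\big[\hat f_{\lceil u_L/\Delta\rceil}(x),\ \hat f_{\lfloor u_U/\Delta\rfloor}(x)\big],$$

which is essentially the range where $\hat S$ lies between $e^{-u_U}$ and $e^{-u_L}$. For $j=1,\dots,B$, rerun (4)–(5) with fresh independent weights $\omega_i$, equal to $0$ or $2$ with probability $1/2$ each. Call the result $\hat S^{(j)}$. For a finite set $\mathcal X$ of covariate values, put

$$D_j=\max_{x\in\mathcal X}\sup_{t\in I(x)}|\hat S^{(j)}(t|x)-\hat S(t|x)|,$$

and let $D_{(m)}$ be the $m$th smallest of $D_1,\dots,D_B$. The band is $\hat S\pm D_{(m)}$, and its coverage event is

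$$\mathcal C(\mathcal X)=\big\{|\hat S(t|x)-S(t|x)|\le D_{(m)}\text{ for all }x\in\mathcal X,\ t\in I(x)\big\}.$$

For example, $m=B=19$ gives a nominal 95% band. No density or variance is estimated. The rank rule is that of Monte Carlo tests (Dwass (1957)); see Lam (2022) for other bootstrap methods with few replicates.

### 3.2 Asymptotic Properties

Equip $\mathcal F$ with the inner product

$$\langle f,g\rangle=\lambda\langle f,g\rangle_K+nE\{f(X)g(X)\}$$

and its norm $\|\cdot\|$. Let $\varphi_x$ represent evaluation at $x$, so that $f(x)=\langle f,\varphi_x\rangle$. This is the equivalent kernel of ridge regression. With $\|\cdot\|_2$ the $L_2(P_X)$ norm, define

$$r=n\sup_x\|\varphi_x\|^2,\qquad \eta=\sqrt{r/n},\qquad v(x)=n\|\varphi_x\|_2^2,\qquad L=\log n.$$

We call $r$ the effective dimension. The quantity $v(x)$ is the variance at $x$ of linearized kernel ridge regression with unit noise. Since $nE\varphi_x(X)=\langle\varphi_x,1\rangle=1$, we always have $1/n\le v(x)\le\eta^2$.

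The distribution, the dimension $d$, the kernel, and the nonrandom $\lambda>0$ and $\Delta$ may all depend on $n$. The constants $A$, $\bar u$, $u_L$, $u_U$, $m$ and $B$ do not. Let $X_0$ be an independent copy of $X$.

**Theorem 1.** *Assume that*

*(A1) $T\perp C\mid X$. For every $x$, both times are positive and have conditional hazard functions on $[0,1]$ that are bounded by $A$ and $A$-Lipschitz in time. The hazard of $T$ is at least $1/A$.*

*(A2) $q_{\bar u}(x)\le1-1/A$ for every $x$.*

*(A3) There are $\bar q_u\in\mathcal F$, with $\bar q_0=0$, such that for all $u,u'\le\bar u$,*

$$\|(q_u-\bar q_u)-(q_{u'}-\bar q_{u'})\|_2+\sqrt{\lambda/n}\,\|\bar q_u-\bar q_{u'}\|_K\le b_n|u-u'|.$$

*Suppose that $b_n+\Delta^2\le\eta$ and $\eta L^2=o(\Delta)$, and put*

$$e_n=b_n+\Delta^2+(\eta^3L/\Delta)^{1/2}.$$

*Then there are mean-zero elements $\zeta_{ik}\in\mathcal F$, depending only on the $i$th observation, such that for either choice of the weights $\omega_i$,*

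$$\max_{k:\,u_k\ge u_L/2}\Big|\hat f_k(X_0)-q_{u_k}(X_0)-\sum_{i=1}^n\omega_i\zeta_{ik}(X_0)\Big|=O_p(e_n).\tag{6}$$

*For these $k$ and all $x$, $nE\zeta_{1k}(x)^2$ lies between two positive constant multiples of $v(x)$. If (A3) holds with $\bar q_u=q_u$, the remainder in (6) is $O_p(\sqrt r\,e_n)$ uniformly over all covariate values.*

Condition (A1) does not restrict how the censoring hazard varies with $x$. It may be discontinuous and impossible to estimate. Condition (A2) is the usual identifiability condition, and it allows subjects to survive beyond the window. In (A3), $b_n$ is the standard approximation error of ridge regression, applied to the increments of the quantile path. If $u\mapsto q_u\in\mathcal F$ is Lipschitz in $\|\cdot\|_K$, then $b_n=O(\sqrt{\lambda/n})$.

**Theorem 2.** *Assume (A1)–(A3).*

*(a) Suppose that $P\{v(X_0)\ge\sigma_n^2\}\to1$ and $e_n\sqrt L=o(\sigma_n)$. Then*

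$$P\{\mathcal C(\{X_0\})\mid X_0\}\longrightarrow\frac m{B+1}\quad\text{in probability}.$$

*(b) Suppose that (A3) holds with $\bar q_u=q_u$ and that $e_n\sqrt{rL}=o(\sigma_n)$. Let $\mathcal X_n$ be any nonempty, nonrandom set of at most $n^A$ points at which $v\ge\sigma_n^2$. Then $P\{\mathcal C(\mathcal X_n)\}\to m/(B+1)$.*

*In both cases, $D_{(m)}=O_p(\sqrt{r\log n/n})$.*

The proof also identifies the variability of the survival probability. At $t=\hat f_k(x)$, the error $\hat S(t|x)-S(t|x)$ is to first order $p(q_{u_k}(x)|x)\sum_i\zeta_{ik}(x)$, where $p$ is the conditional density of $T$. This term has variance of order $v(x)$. Unknown covariate-dependent censoring therefore costs only a constant factor relative to ridge regression on complete data.

## 4 Additional Issues

### 4.1 Choice of the Step

Suppose that $\sigma_n$ can be taken of order $\eta$, and choose $\Delta\asymp\eta^{2/3}$. The rate condition in Theorem 2(a) then reduces to

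$$r\log^{12}n=o(n)\qquad\text{and}\qquad b_n^2\log n=o(r/n).\tag{7}$$

The second requirement is undersmoothing by a logarithmic factor. The first is, up to logarithms, the condition for the standard error $\sqrt{r/n}$ to vanish. Each fit requires only $O\{(n/r)^{1/3}\}$ quadratic programs.

### 4.2 Specific Kernels

**Corollary 1.** *Assume (A1) and (A2). All bounds and Lipschitz constants below are uniform in $n$. In cases (i)–(iii), take $\Delta\asymp\eta^{2/3}$; then the conclusion of Theorem 2(a) holds.*

*(i) (Sobolev kernels.) $X$ has a density bounded above and away from zero on a torus of fixed dimension $d$. The path $u\mapsto q_u$ is Lipschitz in the Sobolev space $H^\alpha$, for some $\alpha>0$. The kernel is the periodic Sobolev kernel of order $\alpha'\ge\alpha$, with $\alpha'>d/2$, and $n/\lambda=\{n^{d/(2\alpha+d)}L^2\}^{2\alpha'/d}$. Here $D_{(m)}=O_p(n^{-\alpha/(2\alpha+d)}L^{3/2})$.*

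*(ii) (Linear kernel.) The quantiles are affine in $x$. The vector $X$ is centered, with covariance eigenvalues in $[1/A,A]$. The covariate space lies in $\{|x|^2\le Ad\}$, and $P(|X|^2\ge d/A)\to1$. Finally, $\lambda=L^{-2}$ and $dL^{12}=o(n)$.*

*(iii) (Radial kernel, growing dimension.) $X$ has a density bounded above and away from zero relative to the uniform law on the unit sphere of $\mathbb R^d$, and $K(x,x')=e^{-|x-x'|^2/4}$. The quantiles are polynomials of degree at most a fixed $\ell_0$. For a fixed integer $\ell>\ell_0$, we have $\lambda=n/d^{\ell}$, $d^\ell L^{12}=o(n)$ and $nL=o(d^{2\ell-\ell_0})$.*

*In the next case, the conclusion of Theorem 2(b) holds for any nonrandom set of at most $n^A$ points.*

*(iv) (Radial kernel, fixed dimension.) $X$ has a density bounded away from zero on $[0,1]^d$, and $K$ is a Gaussian kernel with fixed bandwidth. The path $u\mapsto q_u\in\mathcal F$ is Lipschitz in $\|\cdot\|_K$, $\lambda=1/n$ and $\Delta=n^{-1/3}$. Here $D_{(m)}=O_p(n^{-1/2}L^{d+1/2})$.*

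The width in (i) is within a logarithmic factor of the optimal estimation rate for uncensored regression (Stone (1982)). When $\alpha<d/2$, this rate calls for $r\gg\sqrt n$, so it is beyond any argument that needs $r^2=o(n)$. Case (ii) is a globally linear model with a nearly proportional number of covariates. The bandwidth in (iii) is the limit of the median-distance rule used by Shin, Zhang and Wu (2017).

## 5 Discussion

A kernel quantile estimator of the CSF can be given an asymptotically exact band without a censoring model. The band is for the sequential estimator (4)–(5), and we make no claim about the inverse-weighted CKQR. In exchange for dropping the censoring model, all quantiles up to level $\bar u$ must be well approximated in the RKHS, and the event hazard must be positive from time zero.

The theory takes $\lambda$ to be deterministic and does not cover cross validation. For large $r$, Theorem 2(a) leaves out a set of covariate values of vanishing probability. We have not studied finite-sample performance.

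## Supplementary Materials

### S1 Preliminaries

Sections S1–S6 assume the conditions of Theorem 1 and that $n$ is large. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, and the generic constant $c>0$, do not depend on $n$, $k$ or $x$. From $\Delta^2\le\eta=o(\Delta/L^2)$ and $\eta\ge n^{-1/2}$,

$$\Delta=o(L^{-2}),\qquad \eta=o(L^{-4}),\qquad N\lesssim\sqrt n.\tag{8}$$

Write $f_k=q_{u_k}$, $\bar f_k=\bar q_{u_k}$, $M_k=M(u_k)$, $\mathcal K=\{k:u_k\ge u_L/2\}$ and $Z=(X,Y,\delta,\omega)$. For a function $\psi$ of $(X,Y,\delta)$, define the following elements of $\mathcal F$:

$$\mathbb P_n\psi=\sum_i\omega_i\psi(Z_i)\varphi_{X_i},\qquad \mathbb P\psi=nE(\psi\varphi_X),\qquad \mathbb G\psi=\mathbb P_n\psi-\mathbb P\psi.$$

A random $\psi$ is held fixed in $\mathbb P$ and in $\|\cdot\|_2$. Define $J$ by $\langle Jf,g\rangle=\lambda\langle f,g\rangle_K$. Then $0\le J\le I$ and $Jf+\mathbb Pf=f$. We use the following bounds without comment:

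$$|f(x)|\le\eta\|f\|,\quad \sqrt n\|f\|_2\le\|f\|,\quad \|Jf\|\le\sqrt\lambda\|f\|_K,\quad \|\mathbb P\psi\|\le\sqrt n\|E(\psi|X)\|_2.$$

For nonrandom $\psi$ we also have $E\|\mathbb G\psi\|^2\le2rE\psi^2$.

Introduce the nondecreasing functions

$$m_0(Z,t)=1\{Y\le t\},\qquad m_1(Z,t)=\delta1\{Y\le t\}+(t-1)_+-(-t)_+,$$

and put $F_\iota(t|x)=E\{m_\iota(Z,t)|X=x\}$ for $\iota=0,1$. We abbreviate $m_\iota(Z,f(X))$ to $m_\iota(f)$, and $F_\iota(f(X)|X)$ to $F_\iota(f)$.

By (A1), both $F_\iota$ are Lipschitz on $\mathbb R$, their derivatives are Lipschitz on $[0,1]$, and $F_1'\ge c$ on all of $\mathbb R$. By (A1) and (A2), $cu\le q_u(x)\le1-c$. Thus $q_u(x)+y$ can leave $[0,1]$ only if $|y|\gtrsim u$, and

$$|F_\iota'(q_u(x)+y|x)-F_\iota'(q_u(x)|x)|\lesssim|y|/u\qquad(y\in\mathbb R).\tag{9}$$

Unrolling (5) gives $a_{ik}=\sum_{j<k}w_{kj}1\{Y_i>\hat f_j(X_i)\}$. Here $w_{kj}=2\Delta$ if $j\ge1$ and $k-j$ is odd, $w_{k0}=\Delta$ if $k$ is odd, and $w_{kj}=0$ otherwise. The optimality condition for (4) is

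$$J\hat f_k+\mathbb P_nm_1^*(\hat f_k)=\sum_{j<k}w_{kj}\mathbb P_n\{1-m_0(\hat f_j)\},\tag{10}$$

where, for each observation, $m_1^*$ is some value between the left and right limits of $m_1$.

By (2), $F_1(q_u)=\int_0^u\{1-F_0(q_s)\}ds$, and the integrand has a Lipschitz derivative in $s$. Hence, uniformly in $x$,

$$\begin{aligned}F_1(f_{k+2})-F_1(f_k)&=2\Delta\{1-F_0(f_{k+1})\}+O(\Delta^3),\\ F_1(f_k)&=\sum_{j<k}w_{kj}\{1-F_0(f_j)\}+O(\Delta^2).\end{aligned}\tag{11}$$

We repeatedly use the discrete Gronwall inequality. For nonnegative sequences, $x_k\lesssim y_k+\Delta\sum_{j<k}x_j$ implies $x_k\lesssim y_k+\Delta\sum_{j<k}y_j$.

### S2 The Linear Term

Define self-adjoint operators $H_{\iota k}g=\mathbb P\{F_\iota'(f_k)g\}$. They satisfy $\|H_{\iota k}g\|\lesssim\sqrt n\|g\|_2$ and $J+H_{1k}\ge cI$. Set $\zeta_0=0$ and define $\zeta_k=\zeta_k(X,Y,\delta)\in\mathcal F$ by

$$(J+H_{1k})\zeta_k+\sum_{0<j<k}w_{kj}H_{0j}\zeta_j=-M_k\varphi_X.\tag{12}$$

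Let $\zeta_{ik}$ be its value at the $i$th observation, and let $U_k=\sum_i\omega_i\zeta_{ik}$.

**Lemma 1.** *For all $k$ and $x$, $E\zeta_k=0$, $\|\zeta_k\|\lesssim\eta$ and $nE\zeta_k(x)^2\lesssim v(x)$. For $k\in\mathcal K$, also $nE\zeta_k(x)^2\gtrsim v(x)$.*

*Proof.* The first two claims follow from $E(M_k|X)=0$ and Gronwall's inequality.

Fix $k$ and $x$. Define $y_k=(J+H_{1k})^{-1}\varphi_x$ and, for $j=k-1,\dots,1$,

$$y_j=-(J+H_{1j})^{-1}H_{0j}\sum_{j<l\le k}w_{lj}y_l.$$

Pair (12) at level $l$ with $y_l$ and sum over $l\le k$. This gives $\zeta_k(x)=-\sum_{j\le k}y_j(X)M_j$. The probability in (3) lies in $[c,1]$, so

$$E\zeta_k(x)^2\asymp\int_0^{u_k}\Big\|\sum_{j:\,s\le u_j\le u_k}y_j\Big\|_2^2\,ds.$$

Since $\|y_j\|_2\lesssim\Delta\sum_{l>j}\|y_l\|_2$, Gronwall's inequality gives $\|y_j\|_2\lesssim\Delta\|y_k\|_2$ for $j<k$. The integrand is therefore $O(\|y_k\|_2^2)$. It is at least $\|y_k\|_2^2/4$ when $u_k-s$ is below a small constant.

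Finally, put $V=J+H_{1k}-I$. Then $Vg=\mathbb P[\{F_1'(f_k)-1\}g]$, so $\|Vg\|\lesssim\sqrt n\|g\|_2$. The identities $\varphi_x=y_k+Vy_k$ and $y_k=\varphi_x-(J+H_{1k})^{-1}V\varphi_x$ now give

$$\|y_k\|_2\asymp\|\varphi_x\|_2,\tag{13}$$

which completes the proof. ∎

### S3 The Population Recursion

The map $\Psi(f)=Jf+\mathbb PF_1(f)$ is Lipschitz and strongly monotone on $\mathcal F$. It is therefore a bijection, and $\|f-g\|\lesssim\|\Psi(f)-\Psi(g)\|$. Define $f_0^\circ=0$ and

$$\Psi(f_k^\circ)=\sum_{j<k}w_{kj}\mathbb P\{1-F_0(f_j^\circ)\}.\tag{14}$$

Put $\beta_k=f_k^\circ-f_k$ and $b=b_n+\Delta^2$, so that $b\le\eta$.

**Lemma 2.** *For all $k$, $\|f_k^\circ-\bar f_k\|\lesssim\sqrt n\,b$ and $\|\beta_k\|_2\lesssim b$. Moreover, $\|\max_{k\in\mathcal K}|\beta_k|\|_2\lesssim b$.*

*Proof.* By (A3), $\|\Psi(\bar f_k)-\mathbb PF_1(f_k)\|\lesssim\sqrt n\,b_n$. With (11) and (14), this gives

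$$\|f_k^\circ-\bar f_k\|\lesssim\sqrt n\Big(b+\Delta\sum_{j<k}\|\beta_j\|_2\Big).$$

Since $\|\beta_k\|_2\lesssim b_n+\|f_k^\circ-\bar f_k\|/\sqrt n$, Gronwall's inequality proves the first two claims.

For $k\in\mathcal K$ with $k+2\le N$, put $h=f_k^\circ+\bar f_{k+2}-\bar f_k$. Equations (14) and (11), and then (A3), give

$$\begin{aligned}\Psi(f_{k+2}^\circ)-\Psi(f_k^\circ)&=\mathbb P\{F_1(f_{k+2})-F_1(f_k)\}+O(\sqrt n\,\Delta b),\\ \Psi(h)-\Psi(f_k^\circ)&=\mathbb P\{F_1(f_{k+2}+\beta_k)-F_1(f_k+\beta_k)\}+O(\sqrt n\,\Delta b),\end{aligned}$$

with errors measured in $\|\cdot\|$. By (9), the two functions in braces differ pointwise by $O(\Delta|\beta_k|)$. Hence $\|f_{k+2}^\circ-h\|\lesssim\sqrt n\,\Delta b$, and (A3) gives $\|\beta_{k+2}-\beta_k\|_2\lesssim\Delta b$. Summing these increments over even and odd $k$ separately proves the last claim. ∎

### S4 An Approximate Solution

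We would like to expand (10) around $f_k^\circ+U_k$, but $U_k$ depends on the observations at which the loss has its kinks. We first remove this dependence. Let $a=\eta L^{3/4}$, which is $o(\Delta)$, and define the nonrandom set

$$\mathcal N_k=\{Z:|Y-f_k^\circ(X)|\le10a\ \text{ or }\ f_k^\circ(X)\notin[10a,1-10a]\}.$$

For $Z\notin\mathcal N_k$, both functions $t\mapsto m_\iota(Z,f_k^\circ(X)+t)$ are constant on $|t|\le10a$. By (A1), Lemma 2 and Chebyshev's inequality,

$$a\lesssim P(\mathcal N_k)\lesssim a+\eta^2/u_k^2\le\pi_k:=\eta L+\eta^2L^3/u_k^2.$$

Since $\eta L^2=o(\Delta)$,

$$\Delta\sum_{k=1}^N\pi_k\lesssim\eta L,\qquad \pi_k\lesssim\eta L\quad(k\in\mathcal K).\tag{15}$$

Let $\mathcal G_k$ be the $\sigma$-field that records which $Z_i$ lie in $\mathcal N_k$ and the values of all the other $Z_i$. Given $\mathcal G_k$, the $n_k$ observations in $\mathcal N_k$ are independent with law $P(\cdot|\mathcal N_k)$. Define

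$$U_k^\circ=E(U_k|\mathcal G_k),\qquad \tilde U_k(x)=\max[-a,\min\{U_k^\circ(x),a\}],\qquad h_k=f_k^\circ+\tilde U_k,$$

and $h_0=0$. Thus $U_k^\circ$ is obtained from $U_k$ by replacing each summand with $Z_i\in\mathcal N_k$ by its mean over $\mathcal N_k$. It is again a sum of independent centered terms, and

$$E\|U_k-U_k^\circ\|^2\lesssim r\pi_k.\tag{16}$$

By Lemma 1, the summands of $U_k^\circ(x)$ are $O(\eta^2)$ and have total variance $O(\eta^2)$. Bernstein's inequality gives $P\{|U_k^\circ(x)|>a\}\le2\exp(-cL^{3/2})$ for every $x$. The same bound holds at $x=X_i$, after separating the $i$th summand, which is $o(a)$. Since $|U_k^\circ(x)|\lesssim n$, it follows that $nE\|\tilde U_k-U_k^\circ\|_2^2\le1/n$. It also follows that the event

$$\Omega_0=\{\tilde U_k(X_i)=U_k^\circ(X_i)\text{ for all }i,k\}$$

has probability tending to one.

On $\Omega_0$, the amount by which the sequence $f_k^\circ+U_k^\circ$ fails to solve (10) is

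$$R_k=J(f_k^\circ+U_k^\circ)+\mathbb P_nm_1(h_k)-\sum_{j<k}w_{kj}\mathbb P_n\{1-m_0(h_j)\}.$$

**Lemma 3.** $E\|R_k\|^2\lesssim r\pi_k$.

*Proof.* Let $\epsilon_{\iota k}=\mathbb P_nm_\iota(h_k)-\mathbb Pm_\iota(f_k^\circ)-\mathbb Gm_\iota(f_k)-H_{\iota k}U_k$. Then

$$\begin{aligned}\epsilon_{\iota k}={}&\mathbb G\{m_\iota(h_k)-m_\iota(f_k^\circ)\}+\mathbb G\{m_\iota(f_k^\circ)-m_\iota(f_k)\}\\&+\mathbb P\{F_\iota(h_k)-F_\iota(f_k^\circ)-F_\iota'(f_k)\tilde U_k\}+\mathbb P\{F_\iota'(f_k)(\tilde U_k-U_k)\}.\end{aligned}$$

In the first term, the function $\psi$ in braces is $\mathcal G_k$-measurable, is bounded by 2, and vanishes off $\mathcal N_k$. Let $\mu$ be the mean of $\omega\psi\varphi_X$ under $P(\cdot|\mathcal N_k)$, so that $\|\mu\|\lesssim\eta$. Then

$$\mathbb G\psi=\sum_{Z_i\in\mathcal N_k}\{\omega_i\psi(Z_i)\varphi_{X_i}-\mu\}+\{n_k-nP(\mathcal N_k)\}\mu.$$

Conditioning on $\mathcal G_k$ shows that its mean squared norm is $O(r\pi_k)$.

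The second term has mean squared norm $O\{r(\|\beta_k\|_2+\|\beta_k\|_2^2)\}=O(r\eta)$. In the third, (9) bounds the function in braces by $O\{a(|\beta_k|+a)/u_k\}$, so its squared norm is $O(na^4/u_k^2)=O(r\pi_k)$. The fourth is controlled by (16) and the bound on $\tilde U_k-U_k^\circ$. Hence $E\|\epsilon_{\iota k}\|^2\lesssim r\pi_k$.

Put $\tilde M_k=m_1(f_k)-\sum_{j<k}w_{kj}\{1-m_0(f_j)\}$. The integrand in (2) is monotone, so $|\tilde M_k-M_k|\le2\Delta$. Subtracting (14) and using (12), we get

$$R_k=J(U_k^\circ-U_k)+\mathbb G(\tilde M_k-M_k)+\epsilon_{1k}+\sum_{0<j<k}w_{kj}\epsilon_{0j}.$$

The result follows from (15), (16), $\Delta^2\le\eta$ and the Cauchy–Schwarz inequality. ∎

### S5 Empirical Curvature

The next lemma is a PAC-Bayesian margin bound in the manner of Langford and Shawe-Taylor (2002) and McAllester (2003). We apply it at every scale $s$.

**Lemma 4.** *Consider at most $n$ independent observations $Z_i$, a function $W$ with values in $[0,1]$, and $s>0$. With probability at least $1-2n^{-5}$, every $g\in\mathcal F$ satisfies*

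$$\begin{aligned}\sum_iW(Z_i)1\{g(X_i)>s\}&\ge\tfrac12\sum_iE[W(Z_i)1\{g(X_i)>3s\}]-8\eta^2L\|g\|^2/s^2,\\ \sum_iW(Z_i)1\{g(X_i)>3s\}&\le2\sum_iE[W(Z_i)1\{g(X_i)>s\}]+8\eta^2L\|g\|^2/s^2.\end{aligned}$$

*Proof.* If $\eta\|g\|\le s$, all the indicators vanish. We may therefore assume $\eta\|g\|>s$.

Let $\xi(x)=\varsigma\sum_j\gamma_je_j(x)$, where $\varsigma=s/(2\eta\sqrt L)$, $(e_j)$ is an orthonormal basis of $\mathcal F$, and the $\gamma_j$ are independent standard normal variables. The variance of $\xi(x)$ is at most $s^2/(4L)$, so

$$1\{g(x)>3s\}-n^{-2}\le P_\xi\{g(x)+\xi(x)>2s\}\le1\{g(x)>s\}+n^{-2}.\tag{17}$$

The Kullback–Leibler divergence of the law of $g+\xi$ from that of $\xi$ is at most $\|g\|^2/(2\varsigma^2)=2\eta^2L\|g\|^2/s^2$.

For a function $f$, put $\Gamma(f)=\sum_iW(Z_i)1\{f(X_i)>2s\}$, and let $\bar\Gamma(f)$ be its expectation. The summands lie in $[0,1]$, so $Ee^{\Gamma-2\bar\Gamma}\le1$ and $Ee^{\bar\Gamma/2-\Gamma}\le1$. By Fubini's theorem and Markov's inequality, with probability at least $1-2n^{-5}$, both exponentials evaluated at $\xi$ have $\xi$-expectation at most $n^5$.

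On this event, the Donsker–Varadhan inequality bounds both $E_\xi(\Gamma-2\bar\Gamma)(g+\xi)$ and $E_\xi(\bar\Gamma/2-\Gamma)(g+\xi)$ by $2\eta^2L\|g\|^2/s^2+5L$, for every $g$. Now apply (17) and $\eta\|g\|>s$. ∎

Put $s_0=\eta^2L^2$. By (8), $s_0\le a$ and $ns_0^2\le r\eta$. Define

$$Q_k(g)=\sum_i|g(X_i)|\,1\{|Y_i-h_k(X_i)|\le|g(X_i)|\}.$$

**Lemma 5.** *With probability tending to one, the following hold for all $1\le k\le N$, all $g$ with $\|g\|\le n$, and every choice of $m_1^*$:*

$$\|g\|^2\lesssim\big\langle Jg+\mathbb P_n\{m_1^*(h_k+g)-m_1(h_k)\},\,g\big\rangle+r\eta,\tag{18}$$

$$Q_k(g)\lesssim\|g\|^2+r\eta.\tag{19}$$

*Proof.* Let $s$ range over the $O(L)$ numbers $2^js_0\le n$, $j\ge0$. Note that $|g(x)|\le n$.

We apply Lemma 4 in two ways. For a nonrandom weight function, we apply it to the whole sample. For a $\mathcal G_k$-measurable weight function that vanishes off $\mathcal N_k$, we apply it to the observations in $\mathcal N_k$, conditionally on $\mathcal G_k$. In the second case, the sum of expectations is $n_k/P(\mathcal N_k)$ times the expectation under $P$. This factor lies in $[n/2,2n]$ for all $k$ with probability tending to one, by Chernoff's bound and $nP(\mathcal N_k)\gtrsim\sqrt n$. There are $O(\sqrt nL)$ applications in all, so they hold simultaneously with probability tending to one.

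For (18), define

$$W_s^\pm=\begin{cases}\omega\,|m_1(h_k\pm s)-m_1(h_k)|,&s\le4a,\\ \omega\,|m_1(f_k^\circ\pm3s/4)-m_1(f_k^\circ\pm s/4)|,&s>4a.\end{cases}$$

The first function vanishes off $\mathcal N_k$, and the second is nonrandom. Both are at most $2(1+s)$. Both have conditional mean at least $cs$ given $X$, because $F_1'\ge c$ everywhere.

Recall that $m_1$ is monotone and $|h_k-f_k^\circ|\le a$. Therefore $\pm g(X)>s$ implies $\omega|m_1^*(h_k+g)-m_1(h_k)|\ge W_s^\pm$. The scales below any $t>0$ sum to at most $2t$. Hence

$$\begin{aligned}\big\langle\mathbb P_n\{m_1^*(h_k+g)-m_1(h_k)\},g\big\rangle&\ge\frac12\sum_{s,\pm}s\sum_iW_s^\pm(Z_i)1\{\pm g(X_i)>s\}\\&\ge cn\sum_ss^2P\{|g(X)|>3s\}-O\Big(\eta^2L\|g\|^2\sum_s\frac{1+s}s\Big).\end{aligned}$$

For $0\le t\le n$, we have $\sum_ss^21\{t>3s\}\ge(t^2-9s_0^2)/36$. Also $\eta^2L\sum_s(1+s)/s\lesssim1/L+\eta^2L^2\to0$. The right side is thus at least $cn\|g\|_2^2-O(r\eta)-o(1)\|g\|^2$. Adding $\langle Jg,g\rangle=\lambda\|g\|_K^2$ proves (18).

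For (19), take $W_s=1\{|Y-h_k(X)|\le6s\}$ when $s\le a$, and $W_s=1\{|Y-f_k^\circ(X)|\le7s\}$ when $s>a$. Again the first vanishes off $\mathcal N_k$, and the second is nonrandom. Both have conditional mean $O(s)$ given $X$. Splitting the observations according to $3s<|g(X_i)|\le6s$ gives

$$Q_k(g)\le3s_0\sum_iW_{s_0}(Z_i)+\sum_s6s\sum_iW_s(Z_i)1\{|g(X_i)|>3s\}.$$

Since $ns_0\ge L^2$, a conditional Chernoff bound shows that the first term is $O(ns_0^2)$ for all $k$, with probability tending to one. By Lemma 4, the second term is at most a constant times

$$n\sum_ss^2P\{|g(X)|>s\}+\eta^2L\|g\|^2/s_0\lesssim\|g\|^2.\qquad∎$$

### S6 Proof of Theorem 1

Let $\Omega$ be the intersection of $\Omega_0$, the event in Lemma 5, and $\{\sum_k\|R_k\|^2\le n\}$. By Lemma 3 and (15), $\sum_kE\|R_k\|^2\lesssim r\eta L/\Delta=o(n)$. Hence $P(\Omega)\to1$. We work on $\Omega$.

Put $g_k=\hat f_k-f_k^\circ-U_k^\circ$. Equation (10) becomes

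$$Jg_k+\mathbb P_n\{m_1^*(h_k+g_k)-m_1(h_k)\}=-R_k-\sum_{0<j<k}w_{kj}\mathbb P_n\{m_0(h_j+g_j)-m_0(h_j)\}.\tag{20}$$

Suppose inductively that $\|g_j\|\le n$ for $j<k$. Let $g=g_k$ if $\|g_k\|\le n$, and $g=ng_k/\|g_k\|$ otherwise. Take the inner product of (20) with $g$. By monotonicity and (18), the left side is at least $c\|g\|^2-O(r\eta)$.

For the right side, note that for all $e$, $y$ and $z$,

$$|z|\,1\{|e|\le|y|\}\le|y|\,1\{|e|\le|y|\}+|z|\,1\{|e|\le|z|\}.$$

This follows by considering $|z|\le|y|$ and $|z|>|y|$ separately. Apply it with $e=Y_i-h_j(X_i)$, $y=g_j(X_i)$ and $z=\kappa g(X_i)$, where $0<\kappa\le1$. By (19),

$$\big|\langle\mathbb P_n\{m_0(h_j+g_j)-m_0(h_j)\},g\rangle\big|\le\frac2\kappa\{Q_j(g_j)+Q_j(\kappa g)\}\lesssim\frac{\|g_j\|^2+r\eta}\kappa+\kappa\|g\|^2.$$

Choose $\kappa$ to be a small constant. Since $\sum_jw_{kj}\le\bar u$, the term $\kappa\|g\|^2$ can be absorbed, and

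$$\|g\|^2\lesssim\|R_k\|^2+r\eta+\Delta\sum_{j<k}\|g_j\|^2.$$

The same inequality holds at the earlier levels, so Gronwall's inequality gives

$$\|g\|^2\lesssim\|R_k\|^2+r\eta+\Delta\sum_{j<k}\|R_j\|^2.$$

The right side is $O(n)$. Thus $\|g\|<n$ and $g=g_k$, which completes the induction.

Take expectations, and use Lemma 3, (15) and (16). This yields

$$E\big(\|\hat f_k-f_k^\circ-U_k\|^21_\Omega\big)\lesssim r\eta L\qquad(k\in\mathcal K).\tag{21}$$

Since $X_0$ is independent of the data and $\|f\|_2^2\le\|f\|^2/n$,

$$E\Big\{1_\Omega\sum_{k\in\mathcal K}(\hat f_k-f_k^\circ-U_k)(X_0)^2\Big\}\lesssim\eta^3L/\Delta.$$

With the last claim of Lemma 2, this proves (6). The variance statement is in Lemma 1. If $\bar q_u=q_u$, then $\|\beta_k\|\lesssim\sqrt n\,b$ by Lemma 2. The uniform statement then follows from (21) and $|f(x)|\le\eta\|f\|$. ∎

### S7 Proof of Theorem 2

Since $\sigma_n\le\eta$, the hypotheses of either part imply the rate conditions of Theorem 1. They also give

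$$\eta^3L^2=o(\Delta\sigma_n^2),\qquad \Delta^2=o(\varepsilon_n),\qquad\text{where }\varepsilon_n=\sigma_n/\sqrt L.\tag{22}$$

In part (b), the remainder in (6) is $o_p(\varepsilon_n)$ uniformly on $\mathcal X_n$, for all $B+1$ fits.

In part (a), Theorem 1 and Markov's inequality provide numbers $t_n=o(\varepsilon_n)$ and sets $G_n$ with $P(X_0\in G_n)\to1$ that have two properties. First, $v\ge\sigma_n^2$ on $G_n$. Second, the probability that any of the remainders at $x$ exceeds $t_n$ tends to zero uniformly over $x\in G_n$. It suffices to prove convergence of the coverage along every sequence $x_n\in G_n$. Taking $\mathcal X_n=\{x_n\}$, we can treat both parts together.

*Step 1: inversion.* Let $\rho$ be the maximum of $|\hat f_k(x)-f_k(x)|$ over $x\in\mathcal X_n$, $k\in\mathcal K$ and all fits. Lemma 1 and Bernstein's inequality give $\rho=O_p(\eta\sqrt L)=o_p(\Delta)$. Since $f_{k+1}-f_k\asymp\Delta$, with probability tending to one every fitted path is strictly increasing with bounded slope over the levels in $\mathcal K$, and lies in $(0,1)$ there.

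Fix $x$, suppress it from the notation, and put $\Xi(u)=e^{-u}-S\{\hat q(u)\}$. This is the value of $\hat S-S$ at time $\hat q(u)$. The density $p$ of $T$ is Lipschitz, and $p(q_u)\,\partial_uq_u=e^{-u}$. Consequently,

$$\Xi(u_k)=p(f_k)(\hat f_k-f_k)+O(\rho^2),\qquad|\Xi'(u)|\lesssim\rho/\Delta+\Delta.$$

On each grid interval, $\Xi'$ has a bounded Lipschitz constant. Hence $\Xi$ is within $O(\Delta^2)$ of its linear interpolant. The same facts hold for the function $\Xi^{(j)}$ built from the $j$th refit.

A time $t=\hat q(u)\in I(x)$ equals $\hat q^{(j)}(u')$ for some $u'$ with $|u'-u|\lesssim\rho+\Delta^2$. Therefore

$$\hat S^{(j)}(t)-\hat S(t)=\Xi^{(j)}(u')-\Xi(u)=\Xi^{(j)}(u)-\Xi(u)+O\{(\rho+\Delta^2)^2/\Delta\}.$$

The last term is $O_p(\eta^2L/\Delta)$, which is $o_p(\varepsilon_n)$ by (22).

Let $\chi_i$ be the vector with coordinates $p(f_k(x)|x)\zeta_{ik}(x)$, for $x\in\mathcal X_n$ and $u_L\le u_k\le u_U$. Let $D_0$ be the supremum of $|\hat S-S|$ over $x\in\mathcal X_n$ and $t\in I(x)$. Put $\theta_{i0}=1$ and $\theta_{ij}=\omega_i^{(j)}-1$ for $j\ge1$. We have shown that

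$$D_j=\Big\|\sum_i\theta_{ij}\chi_i\Big\|_\infty+o_p(\varepsilon_n),\qquad j=0,\dots,B.\tag{23}$$

Bernstein's inequality now gives $D_{(m)}=O_p(\eta\sqrt L)$.

*Step 2: Gaussian approximation.* We use two facts from Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1 and Lemma A.1).

- Suppose that a sum of $n$ independent centered vectors in $\mathbb R^\nu$, $\nu\ge3$, has unit coordinate variances, and that the coordinates of the summands are bounded by $\kappa$. Then the probability of any rectangle differs by $O\{(\kappa^2\log^7(\nu n))^{1/6}\}$ from that under the Gaussian law with the same covariance.
- If a centered Gaussian vector in $\mathbb R^\nu$ has coordinate variances at least $\sigma^2$, its maximum norm falls in any interval of length $\epsilon$ with probability $O(\epsilon\sqrt{\log\nu}/\sigma)$. This is Nazarov's inequality.

Apply the first fact to the stacked vectors $(\theta_{i0}\chi_i,\dots,\theta_{iB}\chi_i)$, after standardizing the coordinates. Here $\log\nu\lesssim L$, and $\kappa\lesssim\eta^2/\sigma_n$ by Lemma 1. By (22) and (8),

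$$\eta^4L^7/\sigma_n^2=o(\eta\Delta L^5)=o(1).$$

For $j\ge1$, the $\theta_{ij}$ are independent symmetric signs. The covariance matrix is therefore block diagonal with identical blocks, and the $B+1$ Gaussian blocks are independent and identically distributed.

Let $\Phi_n$ be the continuous distribution function of the maximum norm of one Gaussian block. By (23) and Nazarov's inequality,

$$\sup_{t_0,\dots,t_B}\Big|P(D_0\le t_0,\dots,D_B\le t_B)-\prod_{j=0}^B\Phi_n(t_j)\Big|\to0.$$

Hence $\Phi_n(D_0),\dots,\Phi_n(D_B)$ converge jointly to independent uniform variables. Ties have probability zero in the limit, so $P(D_0\le D_{(m)})\to m/(B+1)$. ∎

### S8 Proof of Corollary 1

Multiply $P_X$ by a density that lies between two positive constants. The norm $\|\cdot\|$ is replaced by an equivalent one, so $r$ keeps its order. The argument for (13), with this density in place of $F_1'(f_k)$, shows that $v(x)$ also keeps its order.

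In (i) and (iii) we may thus compute under the uniform law. Let $\mu_j$ be the eigenvalues of $K$ for the nonconstant eigenfunctions, and put $s_j=n\mu_j/(n\mu_j+\lambda)$. By symmetry,

$$r=1+\sum_js_j,\qquad nv(x)=1+\sum_js_j^2.$$

(i) Here $\mu_j\asymp j^{-2\alpha'/d}$. Both sums have order $(n/\lambda)^{d/(2\alpha')}=n^{d/(2\alpha+d)}L^2$. Let $\bar q_u$ be the Fourier series of $q_u$ truncated at frequency $r^{1/d}$. Then $b_n\lesssim r^{-\alpha/d}$, and (7) holds.

(ii) With $\Sigma$ the covariance matrix, $n\varphi_x(x')=1+x^T(\Sigma+\lambda I/n)^{-1}x'$. Thus $r\asymp d$ and $v(x)\asymp(1+|x|^2)/n$. By (A1), $u\mapsto q_u$ is Lipschitz in $\|\cdot\|_2$, and hence in $\|\cdot\|_K$. So $b_n^2\lesssim\lambda/n$, and (7) holds.

(iii) For each fixed $j$, the spherical harmonics of degree $j$ have eigenvalue of order $d^{-j}$ and multiplicity of order $d^j$ (see Ghorbani, Mei, Misiakiewicz and Montanari (2021)). The harmonics of degree $\ell$ give $\sum_js_j^2\gtrsim d^\ell$. Since $K$ has trace one, $\sum_js_j\le n/\lambda=d^\ell$. Polynomials of degree at most $\ell_0$ satisfy $\|f\|_K^2\lesssim d^{\ell_0}\|f\|_2^2$. Hence $b_n^2\lesssim d^{\ell_0-\ell}$, and (7) holds.

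(iv) Let $\|f\|\le1$, so that $\|f\|_K\le\sqrt n$ and $\|f\|_2\le n^{-1/2}$. Directional derivatives of $f$ of order $j\ge1$ are bounded by $c_1^j\sqrt{j!}\,\|f\|_K$, where $c_1$ depends only on the bandwidth. For large $n$, the Taylor polynomial of degree $\lceil L\rceil$ therefore approximates $f$ within $n^{-1/2}$ on the cube. Expansion in Legendre polynomials bounds its supremum norm by $O(L^d)$ times its $L_2$ norm. Thus $r\lesssim L^{2d}$.

Take $\sigma_n=n^{-1/2}$, which is admissible at every point. Since $b_n\lesssim1/n$, we have $e_n=O(n^{-7/12}L^{(3d+1)/2})$. Hence $e_n\sqrt{rL}=o(\sigma_n)$, and Theorem 2(b) applies. ∎
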